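# THE WORST-CASE LAST ITERATE OF A SHRINKING PROJECTION METHOD FOR THE SPLIT COMMON FIXED POINT PROBLEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $T:H_1\to H_2$ be a nonzero bounded linear operator between real Hilbert spaces. Ha's shrinking projection method converges strongly on every consistent split common fixed point problem for two nonexpansive mappings. We ask whether its residuals tend to zero at a uniform rate. Let $W_N(T)$ be the worst-case residual of the $N$th iterate, divided by the initial distance to the solution set. If $\dim H_1\ge3$, we prove that

$$\lim_{N\to\infty}W_N(T)=\inf_{N\ge2}W_N(T)=\tfrac13\sqrt{138-22\sqrt{33}}=1.136\ldots$$

We also prove that $W_N(T)\to0$ if and only if $\dim H_1=1$ or $(\dim H_1,\dim H_2)=(2,1)$. When $\dim H_1\ge3$, the residuals of a single problem can exceed any given null sequence infinitely often, and there is no uniform rate even for split feasibility with a line segment and a half-space.

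**Key words:** *Hilbert space, shrinking projection method, split common fixed point problem, asymptotic regularity, lower bound*

## 1. Introduction

Let $T:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Given closed convex sets $K\subset H_1$ and $Q\subset H_2$, the *split convex feasibility problem* (SCFP) of Censor and Elfving [1] asks for a point of $K\cap T^{-1}(Q)$. The *split common fixed point problem* (SCFPP), which goes back to Censor and Segal [2], asks more generally for a point of

$$\Omega=\mathrm{Fix}(S_1)\cap T^{-1}(\mathrm{Fix}(S_2)).$$

Throughout, $S_i:H_i\to H_i$ are nonexpansive and $\Omega\neq\emptyset$.

Ha [4] adapted the shrinking projection method of Takahashi, Takeuchi and Kubota [3] to the SCFPP; see [5] for a closely related scheme. The algorithm of [4] needs no information about $\|T\|$ and converges strongly to the solution nearest to the starting point $x_0$. Its convergence proof shows that the residuals tend to zero, but gives no rate.

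For the classical fixed point iterations, such a statement can be made uniform over all problems. The residual of the $N$th Krasnosel'skiĭ–Mann iterate with constant parameter is $O(N^{-1/2})$ [6, 7]. For Halpern's iteration with the standard weights, the exact worst case in Hilbert space is $2/(N+1)$ times the initial distance to the fixed point set [8]. The closest negative result known to us is Pang's example [9] of arbitrarily slow convergence of Haugazeau's projection algorithm. However, slow convergence of the iterates does not by itself exclude a uniform rate for the residuals.

We show that the theorem of [4] has no such quantitative improvement, apart from two low-dimensional cases. Let $T\ne0$.

- If $\dim H_1\ge3$, the worst-case relative residual of the $N$th iterate tends to an explicit constant $\kappa>1$, which does not depend on $T$ (Theorem 3.2). Allowing a problem-dependent constant does not restore a rate (Theorem 3.3).
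- A uniform rate exists exactly when $\dim H_1=1$ or $(\dim H_1,\dim H_2)=(2,1)$ (Theorem 3.5). The planar counterexample for injective $T$ exploits the fact that the algorithm evaluates $S_2$ at $TS_1x_n$ rather than at $Tx_n$.
- If $\dim H_1\ge3$, the SCFP version of the algorithm has no uniform rate either (Theorem 3.6).

These results concern the last iterate. The best of the first $N$ iterates always has relative residual $O(N^{-1/2})$; see (3.3).

## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $[a,p]$ for a line segment and $P_C$ for the metric projection onto a nonempty closed convex set $C$. It satisfies

$$\langle x-P_Cx,\,z-P_Cx\rangle\le0\qquad(z\in C).\tag{2.1}$$

Expanding squares gives

$$\|x+2g-z\|\le\|x-z\|\iff\langle g,z-x\rangle\ge\|g\|^2.\tag{2.2}$$

The same expansion puts the Kirszbraun–Valentine extension theorem [10] in the following form.

**Lemma 2.1.** *Let $(x_i,g_i)$ be a family in $H\times H$. A nonexpansive $S:H\to H$ with $Sx_i=x_i+2g_i$ for all $i$ exists if and only if*

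$$\langle g_i-g_j,\,x_j-x_i\rangle\ge\|g_i-g_j\|^2\quad\text{for all }i,j.\tag{2.3}$$

**Lemma 2.2.** *Let $S:H\to H$ be nonexpansive, with $Sp=p$, $\|a-Sa\|=2\varepsilon$ and $\|b-Sb\|=2\gamma$. Then*

$$\gamma^2\le\gamma\,\mathrm{dist}(b,[a,p])+\varepsilon(2\gamma+\|a-b\|).$$

*Proof.* Put $g=(Sb-b)/2$. By (2.3),

$$\gamma^2\le\langle g,p-b\rangle,\qquad \gamma^2-2\gamma\varepsilon\le\langle g,a-b\rangle+\varepsilon\|a-b\|.$$

Take the convex combination corresponding to the point of $[a,p]$ nearest to $b$. □

Let $\sigma=(9-\sqrt{33})/6$ be the root of $3s^2-9s+4$ in $(0,1)$, and put

$$\kappa=(1+\sigma)\sqrt\sigma=\tfrac13\sqrt{138-22\sqrt{33}}.$$

**Lemma 2.3.** *Suppose that $\|p\|\le1$, $\langle a,b-a\rangle\ge0$ and $\langle b,p-b\rangle\ge0$. Then $\mathrm{dist}(b,[a,p])\le\kappa/2$. If $a,b,p$ are collinear, then $b\in[a,p]$.*

*Proof.* We may assume that $\gamma=\mathrm{dist}(b,[a,p])>0$. Then $a\ne b$, $R=\|b\|>0$ and $\|p-b\|^2\le1-R^2$. By (2.1), some unit vector $u$ satisfies $\langle u,a-b\rangle\ge\gamma$ and $\langle u,p-b\rangle\ge\gamma$. Write $\langle u,b\rangle=-sR$. Since $\|a-b/2\|\le R/2$,

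$$\gamma\le R(1+s)/2.$$

If $s\le0$, this gives $\gamma\le1/2<\kappa/2$. If $s>0$, then

$$\gamma\le\langle u+sb/R,\,p-b\rangle\le\sqrt{1-s^2}\,\sqrt{1-R^2}.$$

Thus $s<1$, and eliminating $R$ yields

$$\gamma^2\le\varphi(s):=\frac{(1+s)^2(1-s)}{5-3s}.$$

On $(0,1)$ the derivative $\varphi'$ has the sign of $3s^2-9s+4$. Since $4(1-\sigma)=\sigma(5-3\sigma)$, the maximum is $\varphi(\sigma)=\kappa^2/4$.

For the last assertion, let $a\neq b$ and $p-b=t(b-a)$. Since $\langle b,b-a\rangle\ge\|b-a\|^2>0$, we have $t\ge0$. Hence $b\in[a,p]$. □

The bound is attained in the plane. Take

$$b=(\sqrt\sigma,0),\quad p=(\sqrt\sigma,\sqrt{1-\sigma}),\quad u=(-\sigma,\sqrt{1-\sigma^2}),\quad a=\tfrac12(b+\sqrt\sigma\,u).$$

Then $\|p\|=\|u\|=1$. Using $4(1-\sigma)^2=\sigma(1+\sigma)$, we find

$$\begin{gathered}\langle a,b-a\rangle=\langle b,p-b\rangle=0,\qquad\langle a,p-a\rangle>0,\qquad\langle u,a\rangle>0,\\ \langle u,a-b\rangle=\langle u,p-b\rangle=\kappa/2.\end{gathered}\tag{2.4}$$

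We also use two elementary facts about the plane.

**(F1)** If compact convex sets converge in the Hausdorff metric, each interior point of the limit eventually belongs to them. To see this, surround the point by a triangle contained in the limit.

**(F2)** If the coefficients of a finite system of affine inequalities converge, and the limit system has a strictly feasible point, then the projections of a given point onto the solution sets converge to its projection onto the limit set. Indeed, cluster points are feasible, while strictly feasible points are eventually feasible and are dense in the limit set.

## 3. Main results

From now on $T\ne0$. The method under study is the following.

**Algorithm 3.1** (Ha [4]). Take $x_0\in H_1$ and $C_0=D_0=H_1$. For $n\ge0$, set

$$\begin{aligned}y_n&=S_1x_n,\qquad z_n=S_2Ty_n,\\ C_{n+1}&=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\\ D_{n+1}&=\{z\in D_n:\|z_n-Tz\|\le\|Ty_n-Tz\|\},\\ x_{n+1}&=P_{C_{n+1}\cap D_{n+1}}x_0.\end{aligned}$$

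We call the two new inequalities the *$C$-cut* and the *$D$-cut*. By [4, Theorem 3.1 and its proof], $\Omega\subset C_n\cap D_n$ and $x_n\to P_\Omega x_0$. Define

$$\rho(x)=\max\Big\{\|x-S_1x\|,\ \frac{\|Tx-S_2Tx\|}{\|T\|}\Big\},\qquad W_N(T)=\sup\frac{\rho(x_N)}{\mathrm{dist}(x_0,\Omega)}.$$

The supremum is over all nonexpansive $S_1,S_2$ with $\Omega\ne\emptyset$ and all $x_0\notin\Omega$. Each lower bound below already holds for the first residual $\|x_N-y_N\|$.

For upper bounds we translate and dilate both spaces so that $\|T\|=1$, $x_0=0$, and $p=P_\Omega0$ has norm $1$. We call such a problem *normalized*. For $k\le n$, (2.1) gives

$$\langle x_k,x_n-x_k\rangle\ge0,\quad\langle x_k,p-x_k\rangle\ge0,\quad\|x_n-x_k\|^2\le\|x_n\|^2-\|x_k\|^2,\tag{3.1}$$

and $\|x_n\|\le1$. Put $\Delta_k=\|x_{k+1}-x_k\|$. The two cuts give $\|z_k-Tx_{k+1}\|\le\|y_k-x_{k+1}\|\le\Delta_k$. Consequently $\|z_k-S_2Tx_k\|\le\|y_k-x_k\|\le2\Delta_k$, and

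$$\rho(x_k)\le4\|x_{k+1}-x_k\|.\tag{3.2}$$

Since $\sum\Delta_k^2\le1$, we obtain the following bound, which is implicit in [4]:

$$\min_{k<N}\rho(x_k)\le4/\sqrt N.\tag{3.3}$$

Our first lemma shows that one spare dimension allows deep cuts to be produced by arbitrarily small residuals.

A *scheme* in a Euclidean plane $E$ is a finite or infinite sequence of points $x_n$ and closed half-planes $G_n$, all containing a common point $p$, such that

$$x_0=0,\qquad x_n\notin G_n,\qquad x_n=P_{G_0\cap\dots\cap G_{n-1}}0\quad(n\ge1).$$

Put $w_n=P_{G_n}x_n-x_n$, so that $G_n=\{z\in E:\langle w_n,z-x_n\rangle\ge\|w_n\|^2\}$. For $v\neq0$, write $F(v)=\{z\in E:\langle v,z-v\rangle\ge0\}$. The point of least norm in $F(v)$ is $v$.

**Lemma 3.1.** *Let $\dim H_1\ge3$ and $1/2\le\lambda<1$. Let $L$ be a set of indices of a scheme such that, whenever $j\in L$ and $i<j$:*

*(a) if $i\notin L$, then $x_i\in G_j$;*

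*(b) if $i\in L$, then $x_i+w_i\in G_j$ and $\langle w_i,w_j\rangle\ge0$.*

*Then $E$ can be identified with a subspace of $H_1$, and nonexpansive $S_1,S_2$ can be chosen, so that $p\in\Omega$, Algorithm 3.1 generates the points $x_n$, and*

$$\|x_j-S_1x_j\|=2\sqrt\lambda\,\|w_j\|\qquad(j\in L).$$

*Proof.* Choose a unit vector $f\in H_2$ with $T^*f\ne0$. Put $e=T^*f/\|T^*f\|$ and place $E$ in $e^\perp$. Let $S_2v=v-2\langle v,f\rangle f$, which fixes $Tp$.

**Step 1.** Construction of $S_1$.

For numbers $\lambda_n\in(0,1)$ to be chosen, set

$$g_n=\lambda_nw_n+\sqrt{\lambda_n(1-\lambda_n)}\,\|w_n\|\,e.$$

Then $\|g_n\|^2=\lambda_n\|w_n\|^2$. With $s_{ij}=\langle w_i,x_j-x_i\rangle-\|w_i\|^2$, condition (2.3) becomes

$$\lambda_is_{ij}+\lambda_js_{ji}+2\langle g_i,g_j\rangle\ge0,\tag{3.4}$$

where

$$\langle g_i,g_j\rangle=\lambda_i\lambda_j\langle w_i,w_j\rangle+\sqrt{\lambda_i\lambda_j(1-\lambda_i)(1-\lambda_j)}\,\|w_i\|\|w_j\|.$$

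For $i<j$ we have $s_{ij}\ge0$. We choose the $\lambda_j$ successively so that (3.4) holds for all $i<j$.

Suppose $j\notin L$. As $\lambda_j\to0$, the last two terms of (3.4) sum to $c_{ij}\sqrt{\lambda_j}+O(\lambda_j)$ with $c_{ij}>0$. So a sufficiently small $\lambda_j\le1-\lambda$ works.

Suppose $j\in L$, and take $\lambda_j=\lambda$. If $i\notin L$, then $s_{ji}\ge0$ by (a), and $\langle g_i,g_j\rangle\ge0$ because $\lambda_i+\lambda_j\le1$. If $i\in L$, then (b) shows that the left side of (3.4) is at least

$$\lambda s_{ji}+2\lambda^2\langle w_i,w_j\rangle\ge\lambda\big(s_{ji}+\langle w_i,w_j\rangle\big)\ge0.$$

Condition (2.3) also holds between $(x_n,g_n)$ and $(p,0)$, since $p\in G_n$. Lemma 2.1 gives a nonexpansive $S_1$ with $S_1p=p$ and $S_1x_n=x_n+2g_n$.

**Step 2.** Identification of the iterates.

Suppose the algorithm has produced $x_0,\dots,x_n$. Since $\langle y_k,e\rangle>0$ for $k\le n$, we have $D_{n+1}=\{z:\langle z,e\rangle\le0\}$. By (2.2),

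$$C_{n+1}\cap D_{n+1}\cap E=G_0\cap\dots\cap G_n.$$

If $z\in C_{n+1}\cap D_{n+1}$, then $\langle g_k,P_Ez\rangle\ge\langle g_k,z\rangle$ for $k\le n$. So $P_Ez$ belongs to the same set. Its point of least norm therefore lies in $E$, and is the next point of the scheme. □

The next theorem identifies the limiting worst case.

**Theorem 3.2.** *If $T\ne0$ and $\dim H_1\ge3$, then for every $N\ge2$,*

$$\kappa\le W_N(T)\le\kappa+\frac{16}{\sqrt N}.$$

*The upper bound holds in all dimensions.*

*Proof.* **Step 1.** The upper bound.

Consider a normalized problem. Let $a=x_k$ attain the minimum in (3.3), and put $b=x_N$ and $\gamma=\rho(b)/2$. Apply Lemma 2.2 to $S_1$ at $a,b,p$, or to $S_2$ at $Ta,Tb,Tp$, according to which residual is larger at $b$. As $\|T\|=1$ and $\|a-b\|\le1$, we get

$$\gamma^2\le\gamma\,\mathrm{dist}(b,[a,p])+\frac2{\sqrt N}(2\gamma+1).\tag{3.5}$$

If $\gamma\le1/2$, then $\rho(b)<\kappa$. Otherwise divide by $\gamma$ and use (3.1) and Lemma 2.3 to obtain $\gamma\le\kappa/2+8/\sqrt N$.

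**Step 2.** The lower bound.

Take $a,b,p,u$ from (2.4), and numbers $0<t_1<\dots<t_{N-1}\le1$. Put $\gamma=\langle u,t_1a-b\rangle\in(0,\kappa/2]$ and

$$x_0=0,\qquad x_k=t_ka\quad(0<k<N),\qquad x_N=b,$$

$$G_k=F(x_{k+1})\quad(k<N),\qquad G_N=\{z:\langle u,z-b\rangle\ge\gamma\}.$$

By (2.4), each $G_k$ contains $p$ and all later points, and the norms $\|x_k\|$ increase strictly. Hence this is a scheme, with $w_0=x_1$ and $w_N=\gamma u$.

Since $\langle u,a\rangle>0$, the points $x_1,\dots,x_{N-1}$ lie in $G_N$, and $\langle w_0,w_N\rangle>0$. Lemma 3.1 applies with $L=\{0,N\}$. As $\mathrm{dist}(0,\Omega)\le\|p\|=1$, it gives $W_N(T)\ge2\sqrt\lambda\,\gamma$. Let $\lambda\to1$ and $t_1\to1$. □

The problem in this proof depends on $N$. We now defeat any proposed rate with a single problem.

**Theorem 3.3.** *Let $T\ne0$ and $\dim H_1\ge3$, and let $\varepsilon_n\to0$ be positive numbers. There are nonexpansive $S_1,S_2$ and a point $x_0$, with $\Omega\neq\emptyset$ and $\mathrm{dist}(x_0,\Omega)\le1$, such that the iterates of Algorithm 3.1 satisfy $\|x_n-S_1x_n\|\ge\varepsilon_n$ for infinitely many $n$.*

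*Proof.* **Step 1.** A configuration independent of $\{\varepsilon_n\}$.

Let $\Gamma$ be the open quarter-circle from $0$ to $p=(1,0)$ with center $(1/2,-1/2)$, ordered from $0$ to $p$. If $z\in\Gamma$ precedes $z'\in\Gamma\cup\{p\}$, the angle $0zz'$ is obtuse. Thus $z'$ is interior to $F(z)$, and $\|z'\|>\|z\|$.

Choose disjoint nondegenerate closed arcs $A_i$ and points $b_i$ on $\Gamma$, in the order $A_1,b_1,A_2,b_2,\dots$ and converging to $p$. The set

$$Z=\{0,p\}\cup\bigcup_i\big(A_i\cup\{b_i\}\big)$$

is compact, and each $b_i$ is isolated in it. Let $u_i$ be the inward unit normal to the circle at $b_i$. Then $\langle u_i,u_k\rangle\ge0$, and $\langle u_i,z-b_i\rangle=\|z-b_i\|^2/\sqrt2$ for $z\in Z$.

For small $\gamma_i>0$, put

$$V_i=\{z:\langle u_i,z-b_i\rangle\ge\gamma_i\},\qquad c_i=P_{F(b_i)\cap V_i}0.$$

By (F2), with $p$ as a strictly feasible point, $c_i\to b_i$ as $\gamma_i\to0$. Choose $\gamma_1,\gamma_2,\dots$ successively so small that:

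1. the interior of $V_i$ contains $Z\setminus\{b_i\}$ and $c_1,\dots,c_{i-1}$;
2. $c_i\in V_k$ for $k<i$, and $c_i\in F(z)$ for every $z\in Z\cap\Gamma$ preceding $b_i$;
3. $\|c_i\|<\|z\|$ for $z\in A_{i+1}$, and $\langle u_k,c_i-b_k\rangle>0$ for all $k>i$.

Condition 1 can be met by compactness and by condition 3 at the earlier stages. Conditions 2 and 3 can be met because $b_i$, in place of $c_i$, satisfies them with a uniform positive margin.

**Step 2.** The scheme.

Choose $m_i\ge1$ such that $\varepsilon_n\le\gamma_i$ for all $n\ge m_i$. Let $\{x_n\}$ consist of $0$, then $m_1$ distinct points of $A_1$ in order, then $b_1,c_1$, then $m_2$ distinct points of $A_2$ in order, then $b_2,c_2$, and so on. Put $G_n=V_i$ if $x_n=b_i$, and $G_n=F(x_{n+1})$ otherwise.

By Step 1, $G_n$ excludes $x_n$ and contains $p$ and all later points. Moreover, $x_{n+1}$ is the point of least norm in $G_n$ or, when $x_n=b_i$, in $G_{n-1}\cap G_n$. Hence we have a scheme.

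Let $n_i\ge m_i$ be the index of $b_i$, so that $w_{n_i}=\gamma_iu_i$. By condition 1 and $\langle u_i,u_k\rangle\ge0$, Lemma 3.1 applies with $L=\{n_1,n_2,\dots\}$ and $\lambda=1/2$. It gives

$$\|x_{n_i}-S_1x_{n_i}\|=\sqrt2\,\gamma_i\ge\varepsilon_{n_i}.\qquad\square$$

We turn to the remaining dimensions, beginning with the one planar case in which a uniform rate exists.

**Lemma 3.4.** *If $T\neq0$, $\dim H_1=2$ and $\dim H_2=1$, then $W_N(T)\to0$.*

*Proof.* Write $H_2=\mathbb R$ and $Tz=\langle z,f\rangle$ with $\|f\|=1$. Suppose that normalized problems, indexed by $\nu$, have residuals bounded away from zero at times $N_\nu\to\infty$.

**Step 1.** Passage to a limit orbit that is infinite in the past.

Let $B$ be the closed unit disc. For $j\le0$ and large $\nu$, write $D^\nu_{N_\nu+j}=\{z:l_j^\nu\le Tz\le r_j^\nu\}$, allowing infinite endpoints. By the theorems of Arzelà–Ascoli and Blaschke and a diagonal argument, we may assume that $S_i^\nu\to S_i$ locally uniformly, that $p^\nu\to p$, and that for every $j\le0$,

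$$x^\nu_{N_\nu+j}\to\bar x_j,\qquad C^\nu_{N_\nu+j}\cap B\to\bar C_j,\qquad l_j^\nu\to l_j,\qquad r_j^\nu\to r_j.$$

Here the sets converge in the Hausdorff metric and the endpoints in $[-\infty,\infty]$.

Let $\Omega$ be the solution set of the limit problem. It is closed and convex, contains $p$, and does not contain $b:=\bar x_0$. Put $\bar y_j=S_1\bar x_j$ and

$$E_j=\{z\in\bar C_j:l_j\le Tz\le r_j\}.$$

This convex set contains $p$ and all $\bar x_i$ with $i\ge j$.

The cuts and the inequalities (3.1) and (3.2) pass to the limit. Hence $\bar x_j$ tends to some $a\in\Omega$ as $j\to-\infty$, and

$$\langle a,\bar x_j-a\rangle\ge0\qquad(j\le0).\tag{3.6}$$

Since $b\notin[a,p]$, Lemma 2.3 shows that $a,b,p$ are not collinear.

**Step 2.** No $\bar x_j$ belongs to $\Omega$.

Since $b\notin\Omega$, it suffices to show that $\bar x_j\in\Omega$ with $j<0$ implies $\bar x_{j+1}\in[\bar x_j,p]$. If this fails, Lemma 2.3 and (3.1) show that the triangle with vertices $\bar x_j,\bar x_{j+1},p$ has an interior point $z$ with $\|z\|<\|\bar x_{j+1}\|$.

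Put $n=N_\nu+j$. Consider $C_n^\nu\cap D_n^\nu$ and the sets defined by the new $C$-cut and the new $D$-cut. Each of these three convex sets contains $x_{n+1}^\nu$ and $p^\nu$. They contain, respectively,

$$x_n^\nu,\qquad y_n^\nu,\qquad y_n^\nu+(z_n^\nu-Ty_n^\nu)f,$$

and all three points tend to $\bar x_j$. So all three sets contain $z$ for large $\nu$. This contradicts the minimality of $\|x^\nu_{n+1}\|$.

**Step 3.** We have $\bar y_j\ne\bar x_j$ for all sufficiently negative $j$.

Otherwise, by Step 2, there are infinitely many $j$ for which $\bar y_j=\bar x_j$ and $t_j=T\bar x_j$ is not fixed by $S_2$. By symmetry, assume $S_2t_j>t_j$ for infinitely many of them.

For such $j$, the inequality $|S_2t_j-t|\le|t_j-t|$ forces $t>t_j$. It holds for $t=Ta$, and for $t=T\bar x_i$ with $i>j$. Hence any two such indices $j'<j$ satisfy $t_{j'}<t_j<Ta$. This contradicts $t_{j'}\to Ta$.

Fix $J<0$ such that, for all $j\le J$, we have $\bar y_j\ne\bar x_j$ and the points $\bar x_j,b,p$ are not collinear.

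**Step 4.** For $j\le J$, we have $\bar x_j=P_{E_j}0$ and $a\in\bar C_j$.

The set $E_j$ has interior points. By (F1), each of them eventually belongs to $C^\nu_{N_\nu+j}\cap D^\nu_{N_\nu+j}$, and so has norm at least $\|\bar x_j\|$. This proves the first claim.

Now let $z$ be interior to the triangle $abp$. For some $i<j$ it is also interior to the triangle $\bar x_ibp$, so $z\in C^\nu_{N_\nu+i}$ for large $\nu$. For $i\le k<j$, the proper half-plane $\{v:\|\bar y_k-v\|\le\|\bar x_k-v\|\}$ contains $a,b,p$, so $z$ satisfies its inequality strictly. Hence $z\in C^\nu_{N_\nu+j}$ for large $\nu$. It follows that $\bar C_j$ contains the whole triangle.

**Step 5.** The contradiction.

Let $j\le J$. By Step 2 and (3.6), $\|a\|<\|\bar x_j\|$. Thus $a\notin E_j$, which means $Ta\notin[l_j,r_j]$. Each of these intervals contains $Tp$. Reversing the orientation of $H_2$ if necessary, we may assume that

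$$h_j:=l_j-Ta>0\qquad(j\le J).$$

The points of $[a,\bar x_j]$ other than $\bar x_j$ lie in $\bar C_j$ and have smaller norm than $\bar x_j$. Hence $T\bar x_j=l_j$, and $h_j\to0$ as $j\to-\infty$.

We claim that for $j<J$,

$$h_j\le h_{j+1}\le h_j+\|\bar y_j-\bar x_j\|.\tag{3.7}$$

The first inequality holds because the sets $D_n^\nu$ are nested. If $l_{j+1}>l_j$, then $l_{j+1}=(t+S_2t)/2$, where $t=T\bar y_j$ and $S_2t\ge t$. If $S_2t>t$, the inequality $|S_2t-Ta|\le|t-Ta|$ would give $l_{j+1}\le Ta$. So $l_{j+1}=T\bar y_j$, and (3.7) follows.

Choose a unit vector $e\perp f$ with $\alpha=\langle a,e\rangle\le0$, and write $\bar x_j=a+h_j(f+\xi_je)$. The point $x'=a+h_j(f+\xi_{j+1}e)$ lies in $[a,\bar x_{j+1}]\subset\bar C_{j+1}$. Hence $\|\bar y_j-\bar x_j\|\le2\|x'-\bar x_j\|$, and (3.7) gives

$$h_{j+1}\le h_j\big(1+2|\xi_{j+1}-\xi_j|\big).\tag{3.8}$$

Also $x'\in E_j$, so (2.1) gives

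$$(\alpha+h_j\xi_j)(\xi_{j+1}-\xi_j)\ge0.$$

If $\alpha=0$, this makes $\{\xi_j\}$ monotone with $|\xi_j|\le|\xi_J|$. If $\alpha<0$, then $h_j\xi_j\to0$ implies $\xi_{j+1}\le\xi_j$ for all sufficiently negative $j$, while (3.6) gives $\xi_j\le\langle a,f\rangle/|\alpha|$.

In both cases $M=\sum_{j<J}|\xi_{j+1}-\xi_j|$ is finite. By (3.8), $0<h_J\le h_j\exp(2M)$ for every $j<J$. This contradicts $h_j\to0$. □

**Theorem 3.5.** *Let $T\ne0$. Then $W_N(T)\to0$ if and only if $\dim H_1=1$ or $(\dim H_1,\dim H_2)=(2,1)$. In every other case, $W_N(T)\ge10^{-3}$ for all $N\ge2$.*

*Proof.* By Theorem 3.2 and Lemma 3.4, three cases remain. We may assume $\|T\|=1$.

**Step 1.** The case $\dim H_1=1$.

In (3.5), the distance vanishes by Lemma 2.3, and $\gamma\le\|b-p\|\le1$. Hence $\gamma^2\le6/\sqrt N$, and $W_N(T)\to0$.

**Step 2.** The case $\dim H_1=2$, $\dim H_2\ge2$ and $\operatorname{rank}T=1$.

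Choose coordinates and orthonormal vectors $f,f'\in H_2$ so that $T(\xi,\eta)=\eta f$. Take $x_0=0$, $p=(1,1)$ and $0<\delta<1/(2N)$, and put $h=2(N-1)\delta$. Let $S_1=2P_K-I$, where $K=\{(\xi,\eta):\eta-\xi\le h\}$.

For small $\varepsilon>0$, the number $\beta=\sqrt{\varepsilon(1-h)-\varepsilon^2}$ satisfies $\varepsilon\le\beta\le\delta$. Put

$$v_k=\delta(f+f')\quad(0\le k\le N-2),\qquad v_{N-1}=\varepsilon f+\beta f'.$$

The pairs $(2k\delta f,v_k)$ and $(f,0)$ satisfy (2.3). The nontrivial conditions follow from

$$2\delta(\delta-\varepsilon)\ge(\delta-\varepsilon)^2+(\delta-\beta)^2,\qquad\delta(1-2k\delta)\ge2\delta^2,\qquad\varepsilon(1-h)=\varepsilon^2+\beta^2.$$

Let $S_2$ be given by Lemma 2.1. Then $p\in\Omega$, and (2.2) shows that $x_k=y_k=(0,2k\delta)$ for $k<N$, while $x_N=(0,1)$. Thus $\|x_N-S_1x_N\|=(1-h)\|p\|$. Letting $\delta\to0$ gives $W_N(T)\ge1$.

**Step 3.** The case $\dim H_1=2$ and $T$ injective.

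Here the iterates will alternate between the two branches of a parabola, which $S_1$ bends into a narrower curve. Put $x_0=(0,-6)$, $p=(0,1/4)$ and

$$X(t)=(t,t^2),\qquad Y(t)=(t-17t^3,\,5t^2),\qquad n(t)=X(t)-x_0.$$

For $t\ne0$, the function $s\mapsto\langle n(t),Y(s)-X(t)\rangle$ is negative at $s=0$ and equals $38s^4$ at $s=-t/2$. Starting from $t_N=1/25$, we can therefore choose $t_k$ strictly between $0$ and $-t_{k+1}/2$, for $k=N-1,\dots,0$, so that

$$\langle n_k,\,Y(t_k)-X(t_{k+1})\rangle=0,\qquad n_k:=n(t_{k+1}).\tag{3.9}$$

For $j>k$, the ratio $q=t_j/t_k$ satisfies $q\le-2$ or $q\ge4$.

Set $\bar x_0=x_0$, $\bar x_k=X(t_k)$ for $1\le k\le N$, and $y_k=Y(t_k)$ for $0\le k\le N$. For convenience put $\bar x_{N+1}=y_{N+1}=p$. We claim that for $0\le k<j\le N+1$,

$$\|y_j-y_k\|<\|\bar x_j-\bar x_k\|,\qquad\|\bar x_j-y_k\|<\|\bar x_j-\bar x_k\|,\tag{3.10}$$

and, if $k<N$,

$$\langle n_k,\bar x_j-y_k\rangle\ge0,\qquad\langle n_k,y_j-y_k\rangle>0.\tag{3.11}$$

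For $k=0$, the left sides in (3.10) are below $1$ and the right sides are at least $6$. For $k\ge1$ and $j=N+1$, the point $Y(t_k)$ is closer to $p$ than $X(t_k)$ in each coordinate. For the other pairs, put $t=t_k$, $s=t_j=qt$ and $\omega=t^2+ts+s^2$. Then $\frac34(t+s)^2\le\omega\le3/625$, and

$$\begin{aligned}\|X(s)-X(t)\|^2-\|Y(s)-Y(t)\|^2&=(s-t)^2\big(34\omega-289\omega^2-24(s+t)^2\big)\\&\ge(s-t)^2\omega(2-289\omega)>0,\\ \|X(s)-X(t)\|^2-\|X(s)-Y(t)\|^2&=t^4(8q^2-34q+10-289t^2)\\&\ge t^4(2-289t^2)>0.\end{aligned}$$

This proves (3.10).

For (3.11), put $t=t_{k+1}$ and, when $j\le N$, put $s=t_j=qt$. Now $q=1$ is also possible. The claim follows from (3.9) and

$$\begin{aligned}\langle n(t),X(s)-X(t)\rangle&=t^2(q-1)\big(1+(6+t^2)(q+1)\big)\ge0,\\ \langle n(t),Y(s)-X(s)\rangle&=s^2(24+4t^2-17ts)>0,\\ \langle n(t),p-X(t)\rangle&=(6+t^2)(\tfrac14-t^2)-t^2>0.\end{aligned}$$

Since $T^*$ is onto, choose $f_k\in H_2$ with $T^*f_k=n_k$. For small $\varepsilon\ge0$, put $x_0(\varepsilon)=x_0$. For $m<N$, let $x_{m+1}(\varepsilon)$ be the projection of $x_0$ onto the set of all $z$ with

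$$\|y_k-z\|\le\|x_k(\varepsilon)-z\|,\qquad\langle n_k,z-y_k\rangle\ge\varepsilon^{k+1}\|f_k\|^2\qquad(0\le k\le m).\tag{3.12}$$

By induction, $x_{m+1}(0)=\bar x_{m+1}$. Indeed, this point is feasible by (3.10) and (3.11), and by (3.9) it is the projection of $x_0$ onto the half-plane with normal $n_m$. The point $p$ is strictly feasible at $\varepsilon=0$. So induction and (F2) give $x_m(\varepsilon)\to\bar x_m$ as $\varepsilon\to0$, for all $m\le N$.

For small $\varepsilon>0$, (3.10) and Lemma 2.1 give a nonexpansive $S_1$ with $S_1p=p$ and $S_1x_k(\varepsilon)=y_k$ for $k\le N$.

Next put $v_k=\varepsilon^{k+1}f_k$ for $k<N$, and $v_{N+1}=0$. For $k<j$ among these indices,

$$\langle v_k-v_j,Ty_j-Ty_k\rangle-\|v_k-v_j\|^2=\varepsilon^{k+1}\big(\langle n_k,y_j-y_k\rangle+O(\varepsilon)\big),$$

which is positive for small $\varepsilon$ by (3.11). Lemma 2.1 gives a nonexpansive $S_2$ with $S_2Tp=Tp$ and $S_2Ty_k=Ty_k+2v_k$ for $k<N$.

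By (2.2), the cuts of Algorithm 3.1 for these mappings are exactly (3.12). Its $N$th iterate is therefore $x_N(\varepsilon)$. Letting $\varepsilon\to0$, we obtain

$$W_N(T)\ge\frac{\|X(t_N)-Y(t_N)\|}{\|x_0-p\|}\ge\frac{4/625}{25/4}>10^{-3}.\qquad\square$$

Finally, we consider the SCFP. The method of [4, Theorem 3.3] is Algorithm 3.1 with $S_1=P_K$ and $S_2=P_Q$. The example below uses the classical fact that Newton's method for $s^2+\beta^2$ doubles $\theta$ in the substitution $s=\beta\cot\theta$.

**Theorem 3.6.** *Let $T\ne0$, $\dim H_1\ge3$ and $N\ge3$. There are a line segment $K\subset H_1$, a closed half-space $Q\subset H_2$ and a point $x_0$ such that $K\cap T^{-1}(Q)=\{p\}$ and Algorithm 3.1 with $S_1=P_K$, $S_2=P_Q$ satisfies*

$$\mathrm{dist}(x_N,K)>\tfrac17\|x_0-p\|.$$

*Proof.* Take $f$ and $e$ as in Lemma 3.1, and let $Q=\{v:\langle v,f\rangle\le0\}$. Use orthonormal coordinates $(\xi,\eta,\zeta)$ on a three-dimensional subspace of $H_1$ whose third basis vector is $e$. All cuts below depend only on these coordinates, so the iterates stay in this subspace. If $\langle y_n,e\rangle>0$, the $D$-cut is $\zeta\le\langle y_n,e\rangle/2$.

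Put $\beta=\tan(2^{-N}\pi)<1/2$ and

$$x_0=(0,0,\beta),\qquad q=(1,0,2\beta),\qquad p=(2,1,0),\qquad K=[q,p].$$

Then $p$ is the only solution. The numbers $s_k=\beta\cot(2^{k-N}\pi)$ decrease from $s_0=1$ to $s_{N-2}=\beta$ and $s_{N-1}=0$. They satisfy $s_{k+1}=(s_k^2-\beta^2)/(2s_k)$ for $k\le N-2$.

**Step 1.** We have $x_k=(1-s_k,0,\beta)$ for $k\le N-1$.

Assume this up to some $k\le N-2$. Since $\langle x_k-q,p-q\rangle=2\beta^2-s_k\le0$, we have $y_k=q$. The two cuts are

$$\xi\ge1-s_{k+1}+\frac{\beta(\beta-\zeta)}{s_k},\qquad\zeta\le\beta.\tag{3.13}$$

Together with the earlier cuts, they give $x_{k+1}=(1-s_{k+1},0,\beta)$.

**Step 2.** Computation of $x_N$.

Put $\tau=\beta^2/(1+2\beta^2)$. The projection of $x_{N-1}=(1,0,\beta)$ onto $K$ is

$$y_{N-1}=q+\tau(p-q)=x_{N-1}+(\tau,\tau,\tau/\beta).$$

The new cuts are

$$\xi+\eta\ge\frac32+\frac{\beta-\zeta}{\beta},\qquad\zeta\le\beta(1-\tau).$$

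Raising $\zeta$ to $\beta(1-\tau)$ preserves all cuts and decreases the distance to $x_0$. At that height, the new cuts and (3.13) reduce to $\xi\ge1+\beta\tau$ and $\xi+\eta\ge3/2+\tau$. The corner of this region satisfies $0\le\eta\le\xi$, so it is the point of least norm. Hence

$$x_N=\big(1+\beta\tau,\ \tfrac12+\tau-\beta\tau,\ \beta(1-\tau)\big).$$

Since $K$ lies in the plane $\xi-\eta=1$,

$$\mathrm{dist}(x_N,K)\ge\frac{1/2+\tau(1-2\beta)}{\sqrt2}\ge\frac1{\sqrt8}>\frac{\sqrt{5+\beta^2}}7=\frac{\|x_0-p\|}7.\qquad\square$$

In this example $\rho(x_{N-1})\le\tan(2^{-N}\pi)$, so one step takes the residual from exponentially small to order one.

We have not determined the best constants in Theorem 3.6 or in the planar cases of Theorem 3.5, nor the order of decay in Lemma 3.4.
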